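# Data-Driven Safety Verification of Stochastic Systems without a Noise Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario programs for stochastic barrier certificates average $m$ observed successors at each of $N$ random states, and tighten the average by a margin computed from a variance or range bound. We ask what they certify when this margin is deleted. Assume independent noise samples and a continuity condition in the state. We show that, for templates linear in their coefficients, the returned function satisfies the barrier inequality at every state once a fraction $\alpha$ of the successor distribution is discarded. The safety bound $1-\rho$ over $T$ steps then becomes $(1-\alpha)^T(1-\rho)$. The choice $\alpha=1/(m+1)$ needs only about $e$ times as many states as the noiseless program. For $m\alpha\le1/4$, the failure probability decays in $N$ at the best exponential rate possible, uniformly in $\rho$, for any procedure that always accepts a motionless safe system. Under a pathwise continuity condition, a version of the safety bound holds for arbitrary templates. The proofs use a recent sharp tail inequality of Chi, Sun and Wang.

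## 1. Introduction

A barrier certificate bounds the probability that a stochastic system reaches an unsafe set. It is a nonnegative function that is small on the initial set, large on the unsafe set, and grows slowly in expectation (Kushner, 1967; Prajna et al., 2007). Only the last condition involves the model, and it is the one that must be replaced by data when the model is unknown.

Salamati et al. (2021, 2024) impose this condition at $N$ random states and replace each expectation by an average of $m$ successors. They add a margin $\epsilon$ for the gaps between states and a margin $\delta$ for the noise. The rule $m\ge\hat M/(\delta^2\beta_s)$ ties $\delta$ to a known variance bound $\hat M$ and a confidence parameter $\beta_s$. Wu et al. (2025) point out that the Chebyshev argument behind this rule does not automatically apply to a function chosen from the data. They treat a state together with its successors as one scenario, and obtain one-step guarantees from Hoeffding's inequality. Another approach imposes a hard constraint for every noise sample (Mathiesen et al., 2023; Wu et al., 2025). It needs no variance bound, but it requires the barrier to withstand the worst observed disturbance.

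There is reason to think that averages need no margin either. Feige (2006) showed that an average of nonnegative independent variables stays below a slightly inflated mean with constant probability, whatever the variance. He used this to estimate a mean from the extreme value of several batch averages. The HulC of Kuchibhotla et al. (2024) also builds confidence sets from extremes of batch estimates. Fu et al. (2026) proved Feige's conjectured constant $1/e$. Chi, Sun and Wang (2026) determined the sharp bound for identically distributed variables, as conjectured by Łuczak et al. (2017). The program of Salamati et al. already takes an extreme value of batch averages.

Our contribution is to determine what that program guarantees with $\delta=0$, when noise samples are independent across states.

- For linear templates and increments that are continuous in mean, the cost is a factor $(1-\alpha)^T$ in the safety bound (Theorem 5.3). No variance bound, range bound or second confidence parameter enters. If the state distributions have bounded density, $\epsilon$ can be deleted too (Corollary 5.5).
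- For pathwise continuous dynamics, the safety conclusion extends to arbitrary templates, with a small additional loss (Theorem 6.2).
- The confidence exponent in Theorem 5.3 is exact. For $m\alpha\le1/4$, no procedure that always accepts a motionless safe system can improve it uniformly in $\rho$ (Theorem 7.1). In this sense averaging is as reliable as imposing every sample as a hard constraint.

The number of transitions needed for a valid conclusion is of order $1/\alpha$, whereas a Hoeffding margin with the same loss needs order $1/\alpha^2$. The tail inequality and the scenario theorem are imported, and both are stated in Section 4.

## 2. System Definition and Problem Statement

### 2.1 Notation

We write $y^+=\max\{y,0\}$, and $\|\cdot\|$ for the Euclidean norm. The modulus of continuity of a function $B$ is
$$\omega_B(r)=\sup\{|B(x)-B(x')|:\|x-x'\|\le r\}.$$
Confidence always refers to probability over the data. The batch size $m$ is called $\hat N$ by Salamati et al.

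### 2.2 System Definition

**Definition 2.1.** A discrete-time stochastic system is given by
$$\mathcal S:\quad x(t+1)=f(x(t),w(t)).$$
Here $X\subseteq\mathbb R^n$ is a Borel state set, the $w(t)$ are i.i.d. in a measurable space $V_w$, and $f:X\times V_w\to X$ is measurable.

Fix nonempty Borel sets $X_{in},X_u\subseteq X$, a horizon $T\ge1$ and $\rho\in(0,1)$. Let $s_t(x)$ be the probability that the trajectory from $x$ avoids $X_u$ at times $0,\dots,t$, and put
$$s^*=\inf_{x\in X_{in}}s_T(x).$$

### 2.3 Problem Statement

Neither $f$ nor the law of $w$ is known. We draw i.i.d. states $\hat x_1,\dots,\hat x_N$ from a distribution $\mathbb P$ on $X$. At each state we observe a *batch*
$$y_{ij}=f(\hat x_i,w_{ij}),\qquad j=1,\dots,m.$$
All the $w_{ij}$ are independent copies of $w$, independent of the states. This is the sampling scheme of Algorithm 1 in Salamati et al. (2024).

> **Problem 2.2.** Suppose the barrier inequality is imposed on the batch averages with no allowance for noise. What lower bound on $s^*$ follows, and with what confidence?

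## 3. Barrier Certificates with a Defect

We first separate the conditions that do not involve the model.

**Definition 3.1.** A triple $(B,\lambda,c)$, with $B:X\to[0,\infty)$ Borel and $c\ge0$, is *admissible* if
$$B\le1\ \text{ on }X_{in},\qquad B\ge\lambda\ \text{ on }X_u,\qquad 1+cT\le\rho\lambda .$$
Its *increment* at $x$ is the random variable $Z_x=B(f(x,w))-B(x)-c$.

An admissible triple is a barrier certificate if $\mathbb EZ_x\le0$ for all $x$. In that case $s^*\ge1-\rho$. We measure a failure of this inequality by an amount of probability.

**Definition 3.2.** The *defect* of a random variable $Z$ that is bounded below is
$$\operatorname{def}(Z)=1-\inf_{\theta\ge0}\mathbb E(1-\theta Z)^+\in[0,1].$$

The infimum is a buffered probability in the sense of Mafusalov and Uryasev (2018). By duality, $\operatorname{def}(Z)$ is the smallest mass that must be removed from the upper tail of $Z$ to make its mean nonpositive. Our proofs use only the formula. The infimum can be taken over rational $\theta$, so $x\mapsto\operatorname{def}(Z_x)$ is measurable.

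**Lemma 3.3.** Let $(B,\lambda,c)$ be admissible.

(a) If $\operatorname{def}(Z_x)\le\alpha<1$ for all $x$, then $s^*\ge(1-\alpha)^T(1-\rho)$.

(b) For any random initial state $x(0)\in X_{in}$,
$$\mathbb E\,s_T(x(0))\ge1-\rho-\sum_{t=0}^{T-1}\mathbb E\operatorname{def}(Z_{x(t)}).$$

*Proof.* Put $h_t=1-(B+ct)/\lambda$. Then $h_t\le1$, $h_0\le s_0$, and $h_T\ge1-\rho$ on $X_{in}$.

Suppose $h_{t+1}(x)>0$. Then $x\notin X_u$, so $s_{t+1}(x)=\mathbb Es_t(f(x,w))$. Moreover,
$$h_t(f(x,w))=h_{t+1}(x)-Z_x/\lambda.$$
Taking $\theta=1/(\lambda h_{t+1}(x))$ in Definition 3.2 gives
$$\mathbb E\,h_t(f(x,w))^+\ge(1-\operatorname{def}(Z_x))\,h_{t+1}(x).\tag{3.1}$$

For (a), we show by induction that $s_t\ge(1-\alpha)^th_t^+$. The induction step is (3.1) where $h_{t+1}>0$, and is trivial elsewhere.

For (b), let $e_t(x)$ be the expectation of $\sum_{k<t}\operatorname{def}(Z_{x(k)})$ when $x(0)=x$. We show by induction that $s_t+e_t\ge h_t^+$. Where $h_{t+1}(x)>0$,
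$$s_{t+1}(x)+e_{t+1}(x)=\operatorname{def}(Z_x)+\mathbb E(s_t+e_t)(f(x,w)).$$
By the induction hypothesis and (3.1), this is at least $\operatorname{def}(Z_x)+(1-\operatorname{def}(Z_x))h_{t+1}(x)$. That quantity is at least $h_{t+1}(x)$ because $h_{t+1}\le1$. ∎

## 4. Data-Driven Safety Problem without a Noise Margin

Consider a *linear template* $B(b,x)=\sum_{l=1}^Qb_l\varphi_l(x)$, such as a polynomial. Let $\mathcal D\subset\mathbb R^{Q+2}$ be a nonempty compact convex set of parameters $(b,\lambda,c)$ that give admissible triples. Since admissibility does not involve the model, we impose it exactly. For a state margin $\epsilon\ge0$, we study
$$
\textbf{SCP}_0:\quad
\begin{cases}
\min\ \mathcal K\quad\text{over }(b,\lambda,c)\in\mathcal D,\ \mathcal K\ge0,\\[2pt]
\text{s.t. }\ \dfrac1m\displaystyle\sum_{j=1}^mB(b,y_{ij})-B(b,\hat x_i)-c+\epsilon\le\mathcal K,\quad i=1,\dots,N.
\end{cases}
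$$
Ties are broken by the Euclidean norm. The program *accepts* if its optimal value is zero. Its sampled constraint is that of Salamati et al. (2021) with $\delta=0$.

The analysis uses two known results.

**Theorem 4.1** (Campi and Garatti, 2008, Theorem 1 and Section 2.1). Minimize a linear function over a closed convex subset of $\mathbb R^k$, subject to $N$ i.i.d. closed convex constraints. Suppose that, for every finite list of constraints, the feasible set has nonempty interior and the minimum is attained. Break ties by the Euclidean norm, and let $V$ be the probability that a fresh constraint is violated by the solution. Then
$$\Pr(V>v)\le\sum_{i=0}^{k-1}\binom Niv^i(1-v)^{N-i}.$$

**Theorem 4.2** (Chi, Sun and Wang, 2026). If $U_1,\dots,U_m$ are i.i.d. and nonnegative, with $\mathbb EU_1\le u\le1/m$, then
$$\Pr(U_1+\dots+U_m\ge1)\le\max\{1-(1-u)^m,\ (mu)^m\}.$$

For $\alpha\in[0,1]$, define the *detection probability*
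$$a_m(\alpha)=\min\Big\{1-(1-\alpha)^m,\ \Big(1-\frac{1-\alpha}m\Big)^m\Big\}.\tag{4.1}$$
After rescaling, Theorem 4.2 says that i.i.d. nonnegative variables with mean at most $1-\alpha$ satisfy
$$\Pr\Big(\frac1m\sum_jU_j<1\Big)\ge a_m(\alpha).\tag{4.2}$$
The function $a_m$ is continuous and strictly increasing, with $a_m(0)=0$. It also satisfies
$$a_m(\alpha)\ge\alpha,\qquad a_m\Big(\frac1{m+1}\Big)>\frac1e,\qquad a_m(\alpha)=1-(1-\alpha)^m\ \text{ if }m\alpha\le\tfrac14.\tag{4.3}$$
The first property follows from Bernoulli's inequality, and the second from $(1+1/m)^m<e$. For the third, the two terms in (4.1) agree when $m=1$. When $m\ge2$, the first term is at most $m\alpha$ and the second is at least $1/4$.

The next lemma shows that a batch average detects a defect, however the increment is distributed.

**Lemma 4.3.** If $Z_1,\dots,Z_m$ are independent copies of a variable $Z$ that is bounded below, then
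$$\Pr(Z_1+\dots+Z_m>0)\ge a_m(\operatorname{def}(Z)).$$

*Proof.* We may assume $\operatorname{def}(Z)>0$. For $0<\alpha<\operatorname{def}(Z)$, choose $\theta$ such that $U_j=(1-\theta Z_j)^+$ has mean at most $1-\alpha$. Since $U_j\ge1-\theta Z_j$, the event $\frac1m\sum_jU_j<1$ implies $\sum_jZ_j>0$. Apply (4.2) and let $\alpha$ increase to $\operatorname{def}(Z)$. ∎

## 5. Safety Guarantee for Linear Templates

Write
$$\beta_Q(N,v)=\sum_{i=0}^{Q+2}\binom Niv^i(1-v)^{N-i}.$$
This is the tail that sets the number of states in Salamati et al. (2021). It is at most $\beta$ when $N\ge\frac2v\big(Q+3+\ln\frac1\beta\big)$. Throughout this section, $Z_x$ is the increment of the triple returned by $\mathrm{SCP}_0$.

Our first statement needs no regularity of the system.

**Lemma 5.1.** Let $v\in(0,1)$. With confidence at least $1-\beta_Q(N,v)$, acceptance implies
$$\int_X a_m\big(\operatorname{def}(Z_x+\epsilon)\big)\,\mathbb P(dx)\le v.\tag{5.1}$$

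*Proof.* Regard a state together with its batch as one scenario, as Wu et al. (2025) do. These scenarios are i.i.d., and each gives an affine constraint on at most $Q+3$ variables.

The minimum is attained because $\mathcal D$ is compact. The feasible set has nonempty interior in the affine hull of $\mathcal D\times[0,\infty)$, since $\mathcal K$ can be large. Theorem 4.1 therefore gives $V\le v$ with the stated confidence.

If the optimal value is zero, a fresh scenario at $x$ is violated exactly when $m$ independent copies of $Z_x+\epsilon$ have positive sum. By Lemma 4.3, the integral in (5.1) is at most $V$. ∎

To obtain a conclusion at every state, we fix $\alpha\in(0,1)$ and assume continuity.

**Assumption 5.2.** There are $r>0$ and $\bar\epsilon\in(0,1]$ such that:

(i) every closed ball of radius $r$ centered in $X$ has $\mathbb P$-measure at least $\bar\epsilon$;

(ii) for every triple in $\mathcal D$, the increments satisfy $\mathbb E|Z_x-Z_{x'}|\le(1-\alpha)\epsilon$ whenever $\|x-x'\|\le r$, with the same $w$ used in both.

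If the increments are $L_x$-Lipschitz in mean, one may take $r=(1-\alpha)\epsilon/L_x$. This is somewhat stronger than Lipschitz continuity of $\mathbb EZ_x$, which Salamati et al. assume.

**Theorem 5.3.** Let Assumption 5.2 hold. With confidence at least
$$1-\beta_Q\big(N,\ \bar\epsilon\,a_m(\alpha)\big),$$
acceptance by $\mathrm{SCP}_0$ implies that $\operatorname{def}(Z_x)\le\alpha$ for every $x\in X$, and that
$$s^*\ge(1-\alpha)^T(1-\rho).\tag{5.2}$$
In particular, for $\alpha=1/(m+1)$, the confidence is at least $1-\beta_Q(N,\bar\epsilon/e)$ and the bound is
$$s^*\ge\Big(1+\frac1m\Big)^{-T}(1-\rho).$$

*Proof.* Suppose (5.1) holds with $v=\bar\epsilon a_m(\alpha)$, and fix $x\in X$. Some $x'$ within distance $r$ of $x$ satisfies $\operatorname{def}(Z_{x'}+\epsilon)\le\alpha$. Otherwise the integrand would exceed $a_m(\alpha)$ on a set of measure at least $\bar\epsilon$, contradicting (5.1).

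For $\theta\ge0$, put $\theta'=\theta/(1+\theta\epsilon)$. Then
$$1-\theta Z_{x'}=(1+\theta\epsilon)\big(1-\theta'(Z_{x'}+\epsilon)\big).$$
Using Assumption 5.2(ii), we get
$$
\begin{aligned}
\mathbb E(1-\theta Z_x)^+&\ge\mathbb E(1-\theta Z_{x'})^+-\theta(1-\alpha)\epsilon\\
&\ge(1+\theta\epsilon)(1-\alpha)-\theta(1-\alpha)\epsilon=1-\alpha .
\end{aligned}
$$
Thus $\operatorname{def}(Z_x)\le\alpha$, and Lemma 3.3(a) gives (5.2). The last assertion follows from (4.3). ∎

**Remark 5.4.** A variance bound, if one is available, turns the result into an exact certificate. Suppose $Z$ has mean $\mu>0$ and variance at most $\hat M$. The inequality $(1-\theta z)^+\le(1-\theta z/2)^2$ gives
$$\operatorname{def}(Z)\ge\frac{\mu^2}{\mu^2+\hat M}.$$
For $\alpha=1/(m+1)$, Theorem 5.3 therefore yields $\mathbb EZ_x\le\sqrt{\hat M/m}$ at every state. So a margin $\delta$ gives an exact certificate as soon as $m\ge\hat M/\delta^2$. The factor $1/\beta_s$ disappears, at the price of replacing $\bar\epsilon$ by $\bar\epsilon/e$.

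A density bound can replace continuity, and then the program needs no margin of either kind.

**Corollary 5.5.** Take $\epsilon=0$ and $v\in(0,1)$. Suppose that the law of $x(0)\in X_{in}$, and the law of $f(x,w)$ for every $x$, have densities at most $\kappa$ with respect to $\mathbb P$. With confidence at least $1-\beta_Q(N,v)$, acceptance implies
$$\mathbb E\,s_T(x(0))\ge1-\rho-\kappa Tv.$$

*Proof.* Each $x(t)$ has density at most $\kappa$. Since $a_m(\alpha)\ge\alpha$, inequality (5.1) gives $\mathbb E\operatorname{def}(Z_{x(t)})\le\kappa v$. Apply Lemma 3.3(b). ∎

The procedure of Theorem 5.3 is summarized below.

> **Algorithm 1. Verification without a noise margin**
>
> **Input:** $\mathcal D$, $\beta$, a batch size $m$, and $\alpha,\epsilon,\bar\epsilon$ satisfying Assumption 5.2.
>
> 1. Choose $N$ with $\beta_Q(N,\bar\epsilon a_m(\alpha))\le\beta$.
> 2. Collect $N$ independent batches and solve $\mathrm{SCP}_0$.
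> 3. If the program accepts, report (5.2).
>
> The probability of a false report is at most $\beta$.

**Remark 5.6.** The variance still affects whether the program accepts. Suppose a triple in $\mathcal D$ satisfies $B\le\Lambda$, $\mathbb EZ_x\le-\epsilon-\gamma$ and $\operatorname{Var}Z_x\le M$ everywhere, with $\gamma>0$. By Bernstein's inequality and a union bound, the program accepts with probability at least
$$1-N\exp\Big(-\frac{m\gamma^2}{2M+2\Lambda\gamma/3}\Big).$$
None of $M$, $\Lambda$ and $\gamma$ is an input to the algorithm. With $\alpha=1/(m+1)$, one can keep $N$ fixed and let $m$ grow. The acceptance probability then tends to one, and the reported bound tends to $1-\rho$.

## 6. Safety Guarantee for Arbitrary Templates

The margin can also be deleted when $B$ is, for example, a neural network. We no longer claim that the returned function has a small defect. Instead we apply (4.2) to the true safety probabilities, which do not depend on the data.

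**Assumption 6.1.** The set $X$ is partitioned into Borel cells, each of diameter at most $r$ and $\mathbb P$-measure at least $\bar\epsilon>0$. Each cell is contained in $X_u$ or disjoint from it. For some $r'>0$,
$$\|f(x,w)-f(x',w)\|<r'$$
for all $w$ and all $x,x'$ in a common cell.

If $f$ is $L_f$-Lipschitz in the state, any $r'>L_fr$ will do.

**Theorem 6.2.** Let Assumption 6.1 hold, and let $\alpha,\eta\in(0,1)$. With confidence at least
$$1-\frac{2T^2}{\eta}\,e^{-N\bar\epsilon\,a_m(\alpha)},$$
the following implication holds. If any admissible triple satisfies
$$\frac1m\sum_{j=1}^mB(y_{ij})-B(\hat x_i)+\omega_B(r)+\omega_B(r')\le c,\qquad i=1,\dots,N,\tag{6.1}$$
then $s^*\ge(1-\alpha)^T(1-\rho-\eta)$.

The two moduli in (6.1) account only for the gaps between states.

*Proof.* We build a random walk on the cells from the data. The walk is not much safer than the true system, and every triple satisfying (6.1) is a barrier for it.

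*Step 1: good batches.* Call a cell *safe* if it is disjoint from $X_u$, and put $\sigma_t(C)=\inf_{x\in C}s_t(x)$. For $y\in X$, let $\Gamma_t(y)$ minimize $\sigma_t$ among the cells at distance less than $r'$ from $y$. Ties are broken in a fixed order. There are finitely many cells, so $\Gamma_t$ is measurable.

Let $C$ be safe and let $x,\hat x\in C$. The cell containing $f(x,w)$ is at distance less than $r'$ from $f(\hat x,w)$. Hence
$$\sigma_{t-1}\big(\Gamma_{t-1}(f(\hat x,w))\big)\le s_{t-1}(f(x,w)).$$
Taking expectations and then the infimum over $x\in C$ gives
$$\mathbb E\,\sigma_{t-1}\big(\Gamma_{t-1}(f(\hat x,w))\big)\le\sigma_t(C).$$

Call a batch with $\hat x_i\in C$ *$t$-good* if
$$\frac1m\sum_j\sigma_{t-1}\big(\Gamma_{t-1}(y_{ij})\big)\le\frac{\sigma_t(C)}{1-\alpha}.\tag{6.2}$$
By (4.2), this has conditional probability at least $a_m(\alpha)$ given $\hat x_i$. If $\sigma_t(C)=0$, it holds almost surely. Call a safe cell *bad* if, for some $t\in\{1,\dots,T\}$, it contains no $t$-good batch.

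*Step 2: the walk.* Among the cells that meet $X_{in}$, let $C_0$ minimize $\sigma_T$. Then $\sigma_T(C_0)\le s^*$.

At time $k<T$, the walk stops if $C_k$ is unsafe or bad. Otherwise it chooses uniformly a $(T-k)$-good batch $i$ in $C_k$ and an index $j$, and moves to
$$C_{k+1}=\Gamma_{T-k-1}(y_{ij}).$$
It stops at time $T$ at the latest. Given the data, let $\pi_u$ be the probability of stopping in an unsafe cell. Let $\pi_b$ be the probability of stopping in a bad cell before time $T$. The remaining probability, $1-\pi_u-\pi_b$, is that of being in a safe cell at time $T$.

By (6.2), the stopped process $(1-\alpha)^k\sigma_{T-k}(C_k)$ is a nonnegative supermartingale. Since $\sigma_0=1$ on safe cells,
$$s^*\ge(1-\alpha)^T(1-\pi_u-\pi_b).\tag{6.3}$$

*Step 3: the barrier bounds $\pi_u$.* Suppose (6.1) holds, and put $\underline B(C)=\inf_CB$. For $\hat x_i\in C$ and every $t$,
$$\underline B(\Gamma_t(y_{ij}))\le B(y_{ij})+\omega_B(r'),\qquad B(\hat x_i)\le\underline B(C)+\omega_B(r).$$
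Thus $\underline B$ increases by at most $c$ in expectation at each step of the walk. It is nonnegative, at most $1$ on $C_0$, and at least $\lambda$ on unsafe cells. It follows that $\lambda\pi_u\le1+cT$, so $\pi_u\le\rho$.

*Step 4: the walk rarely meets a bad cell.* First suppose that the number of batches is Poisson with mean $N$. The data in different cells are then independent. The number of $t$-good batches in a safe cell is Poisson with mean at least $N\bar\epsilon a_m(\alpha)$. Each safe cell is therefore bad with probability at most
$$q=Te^{-N\bar\epsilon a_m(\alpha)}.$$

Reveal the data of a cell only when the walk first enters it. At that moment they are independent of everything revealed so far. A cell entered again is already known not to be bad. At most $T$ cells are inspected, so $\mathbb E\pi_b\le Tq$. Markov's inequality gives $\Pr(\pi_b>\eta)\le Tq/\eta$.

A Poisson variable with integer mean $N$ is at most $N$ with probability at least $1/2$. Hence there is a deterministic $N'\le N$ such that the walk built from exactly $N'$ batches satisfies
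$$\Pr(\pi_b>\eta)\le2Tq/\eta .$$
Build the walk from the first $N'$ of our batches. The event $\{\pi_b\le\eta\}$ does not depend on the triple. On this event, (6.3) and Step 3 give the conclusion. ∎

## 7. Optimality of the Guarantee

We use a family of systems that satisfy both continuity assumptions with a zero state margin. Let $\bar\epsilon=1/J$ for an integer $J\ge2$, and set
$$X_{in}=[0,\bar\epsilon],\qquad X_u=[2,3-\bar\epsilon],\qquad X=X_{in}\cup X_u.$$
Let $\mathbb P$ be uniform on $X$. In the system $\mathcal S_p$, the noise is Bernoulli with parameter $p$, and
$$f(x,w)=x+2w\ \text{ on }X_{in},\qquad f(x,w)=x\ \text{ on }X_u.$$
Then $s^*=(1-p)^T$, and $\mathcal S_0$ is motionless and safe.

Take $B=b\mathbf 1_{X_u}$, and let $\mathcal D$ consist of the admissible parameters with $b\le\Lambda$, where $\Lambda\ge1/\rho$. Assumption 5.2 holds with $r=\bar\epsilon$ and $\epsilon=0$. Assumption 6.1 holds with cells of length $r=\bar\epsilon$ and with $r'=1$, and $\omega_B(r)=\omega_B(r')=0$. Both of our tests accept $\mathcal S_0$, using $b=\lambda=1/\rho$ and $c=0$.

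**Theorem 7.1.** Fix $N,m\ge1$ and $\alpha\in(0,1)$.

(a) Let $T\ge1$ and $\alpha<p<1$. For all sufficiently small $\rho$, the claim (5.2) is false for $\mathcal S_p$. Yet every procedure that uses these data and accepts $\mathcal S_0$ almost surely accepts $\mathcal S_p$ with probability at least
$$\big(1-\bar\epsilon\,[1-(1-p)^m]\big)^N.$$

(b) Let $T=1$ and $1-(1-\alpha)/m<p<1$. There are $\rho$ and $\Lambda$ for which (5.2) is false for $\mathcal S_p$, and yet $\mathrm{SCP}_0$ accepts with probability at least $(1-\bar\epsilon p^m)^N$.

*Proof.* (a) For small $\rho$ we have $(1-p)^T<(1-\alpha)^T(1-\rho)$. The displayed quantity is the probability that the data contain no jump from $X_{in}$ to $X_u$. Conditioned on this event, their law is absolutely continuous with respect to their law under $\mathcal S_0$. The procedure therefore accepts almost surely on this event.

(b) Choose $\Lambda>m$ so large that $1-p<(1-\alpha)(1/m-1/\Lambda)$. Put
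$$\rho=1-\frac1m+\frac1\Lambda,\qquad b=\lambda=\Lambda,\qquad c=\Lambda\Big(1-\frac1m\Big).$$
This triple is admissible, and (5.2) is false. The triple is feasible with $\mathcal K=0$ unless some batch from $X_{in}$ consists entirely of jumps. Each scenario has that property with probability $\bar\epsilon p^m$. ∎

Letting $p$ decrease to its lower limit in (a) and (b) gives the two terms of (4.1). Thus the worst-case failure probability of $\mathrm{SCP}_0$, over all systems satisfying Assumption 5.2 and all $\rho$ and $T$, lies between
$$\big(1-\bar\epsilon a_m(\alpha)\big)^N\quad\text{and}\quad\beta_Q\big(N,\bar\epsilon a_m(\alpha)\big).$$
These differ by a factor polynomial in $N$. When $m\alpha\le1/4$, the lower bound applies to every procedure in (a). This includes the program that imposes all $Nm$ transitions as hard constraints. The lower bounds use a disconnected state set, which our assumptions allow. We do not claim the same constants for a prescribed connected domain.

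**Remark 7.2.** As $m\to\infty$ with $m\alpha\to\gamma$,
$$a_m(\alpha)\to\min\{1-e^{-\gamma},\,1/e\}.$$
In this limit averaging loses nothing up to $\gamma=\ln\frac e{e-1}\approx0.459$, after which its detection probability saturates. For larger batches, split each batch into blocks of size at most $\max\{1,1/(4\alpha)\}$ and constrain each block average. The blocks are independent given the state. Lemma 4.3 then gives detection probability $1-(1-\alpha)^m$, so Theorem 5.3 holds with the optimal exponent.

**Remark 7.3.** For $m\alpha\le1/4$ we have $a_m(\alpha)\ge\frac78m\alpha$. Theorem 5.3 therefore needs
$$Nm=O\Big(\frac{Q+\ln(1/\beta)}{\bar\epsilon\,\alpha}\Big)$$
transitions. By Theorem 7.1(a) and the inequality $1-\bar\epsilon+\bar\epsilon y\ge y^{\bar\epsilon}$, every procedure considered there needs
$$Nm\ge\frac{\ln(1/\beta)}{-\bar\epsilon\ln(1-\alpha)}.$$

For comparison, suppose $0\le B\le\lambda$ and use a margin $\delta=\alpha\lambda$, which costs $T\alpha$ in the safety bound. Hoeffding's inequality gives the detection probability $1-e^{-2m\alpha^2}\le2m\alpha^2$. The resulting budget is of order $1/\alpha^2$.

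## 8. Case Study

We illustrate Theorem 5.3 on a model for which every step can be checked by hand. A normalized temperature excess decays and is subject to shocks:
$$x(t+1)=\tfrac12(1-w(t))\,x(t)+w(t),\qquad X=[0,1],\quad w(t)\in[0,1].$$
Let $X_{in}=[0,0.01]$, $X_u=\{1\}$, $T=10$ and $\rho=0.1$. Sample the states uniformly, and use $B(b,x)=bx$ with $b\le100$. The increment
$$Z_x=b\big(w-\tfrac12x(1+w)\big)-c$$
is $100$-Lipschitz in $x$. This is the only information about the dynamics that the algorithm uses.

Choose $m=2000$ and $\alpha=1/2001$. Assumption 5.2 holds with $r=\bar\epsilon=10^{-3}$ and $\epsilon=0.101$. For $N=30000$ we have $\beta_1(N,\bar\epsilon/e)<0.005$. With confidence $0.995$, acceptance therefore implies
$$s^*\ge0.9\,(2000/2001)^{10}>0.895.$$

Suppose that in fact $\mathbb Ew\le10^{-3}$. The triple $b=\lambda=100$, $c=0.9$ is feasible with $\mathcal K=0$ whenever every batch satisfies $\sum_jw_{ij}\le15.9$. By the Chernoff bound, a batch violates this with probability at most
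$$e^{-2}(2e/15.9)^{15.9}<6\times10^{-9}.$$
The program therefore accepts with probability above $0.999$.

Now let $w$ be Bernoulli with parameter $10^{-3}$. The program with hard constraints rejects as soon as it observes a shock from a state $x\le1/2$. Such a shock forces $c\ge\lambda/2$, while admissibility requires $c<\lambda/100$.

The rule $m\ge\hat M/(\delta^2\beta_s)$ needs a variance bound. Without knowledge of the noise law, the best one available is $\hat M=2500$. With $\beta_s=0.005$, the rule asks for more than $6\times10^5$ successors per state, even if the whole allowance $c=0.9$ is spent on $\delta$.

## 9. Conclusion

With independent noise samples and continuity in the state, the averaged scenario program gives a finite-horizon safety guarantee without a noise margin or a variance bound. For linear templates the cost is a factor $(1-\alpha)^T$, and the confidence exponent is exact. For $m\alpha\le1/4$, that exponent is also optimal among the procedures of Theorem 7.1(a). The arguments do not cover a single set of noise samples reused at every state, or dependent data from one trajectory.
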